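\documentclass{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}

\title{\textbf{Robust Stackelberg Null Controllability of the Nonlinear Stochastic Kuramoto--Sivashinsky--Korteweg--de Vries Equation with a Single Leader in the Diffusion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a robust Stackelberg null controllability theorem for the one-dimensional stochastic Kuramoto--Sivashinsky--Korteweg--de Vries (KS--KdV) equation with its nonlinear term $yy_x$, clamped boundary conditions and bounded random zero-order coefficients. A single leader, acting in the diffusion on the whole interval, brings any $L^2$ initial state to rest almost surely in any given time. Meanwhile, the follower and the disturbances play the unique saddle point of a tracking functional. The follower's region and the observation regions are arbitrary, and bounded targets need not decay at the final time. The penalty parameters must exceed a threshold depending on the size of the data. For the linear equation, Elgrou, Oukdach and Rhandi used two leaders, a geometric condition and exponentially decaying targets, and they left the nonlinear case open. Our leader has finite cost but is not shown to be optimal, and our statement is false for the linear equation. In the proof, the leader creates high-frequency waves with random signs, and the nonlinearity turns them into a drift that cancels the state.
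\end{abstract}

\section{Introduction}

The KS--KdV equation
\begin{equation}\label{model}
y_t+k\,y_{xx}+y_{xxx}+\eta\,y_{xxxx}+y\,y_x=0,\qquad k,\eta>0,
\end{equation}
goes back to Benney's work on long waves in liquid films \cite{Benney}. Its linear part amplifies long waves and damps short ones, while $yy_x$ moves energy between scales. We consider \eqref{model} with random forcing and with controls arranged in a hierarchy. A leader wants to bring the system to rest. A follower, who knows the leader's choice, tracks given targets against the worst possible disturbances. Our purpose is to show that the nonlinear term allows the leader to succeed by acting on the noise alone.

We first fix the notation. Let $T>0$, $Q=(0,T)\times(0,1)$, $H=L^2(0,1)$ with norm $\|\cdot\|$, and $V=H^2_0(0,1)$ with norm $\|u\|_V=\|u_{xx}\|$. The bracket $\langle\cdot,\cdot\rangle$ denotes the inner product of $H$ and the pairing of $V'$ with $V$. Let $W$ be a real Brownian motion on a complete probability space, let $\{\F_t\}$ be its augmented natural filtration, and put $\E_t=\E[\,\cdot\,|\F_t]$. Since $\F_0$ is trivial, initial states are deterministic. The subscript $\F$ indicates spaces of progressively measurable processes. For a time interval $I$ we write
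\[
\mathcal S(I)=L^2_\F(\Omega;C(\overline I;H))\cap L^2_\F(I;V),\qquad |u|_I=\|u\|_{L^\infty(I;H)}+\|u\|_{L^2(I;V)} .
\]
For a process $u$, the quantity $|u|_I$ is computed pathwise.

Let $a,b\in L^\infty_\F(0,T;L^\infty(0,1))$, and let $\mathcal D,\mathcal O_d^0,\mathcal O_d^1,\mathcal O_d^2$ be measurable subsets of $(0,1)$, possibly empty. The controlled system is
\begin{equation}\label{state}
\begin{cases}
dy+(k\,y_{xx}+y_{xxx}+\eta\,y_{xxxx}+y\,y_x)\,dt=[ay+v\chi_{\mathcal D}+\psi_1]\,dt+[by+g+\psi_2]\,dW(t)&\text{in }Q,\\
y=y_x=0&\text{on }(0,T)\times\{0,1\},\\
y(0)=y_0&\text{in }(0,1).
\end{cases}
\end{equation}
Here $g\in L^2_\F(0,T;H)$ is the leader, $v\in\mathcal H^v:=L^2_\F(0,T;L^2(\mathcal D))$ is the follower, and $\psi=(\psi_1,\psi_2)\in\mathcal H^\psi:=L^2_\F(0,T;H)^2$ is the disturbance. For $y_0\in H$ there is a unique solution $y\in\mathcal S([0,T])$; see Lemma \ref{forward}. Given targets $y_d^i\in L^2_\F(0,T;L^2(\mathcal O_d^i))$ and parameters $\beta,\delta_1,\delta_2>0$, set
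\begin{equation}\label{cost}
\J_r(g;\psi,v)=\frac12\,\E\iint_Q\Big(\sum_{i=0}^2|\partial_x^iy-y_d^i|^2\chi_{\mathcal O_d^i}+\beta|v|^2\chi_{\mathcal D}-\delta_1|\psi_1|^2-\delta_2|\psi_2|^2\Big)dx\,dt .
\end{equation}
A pair $(\psi^\star,v^\star)\in\mathcal H^\psi\times\mathcal H^v$ is a \emph{saddle point} for the leader $g$ if
\[
\J_r(g;\psi,v^\star)\le\J_r(g;\psi^\star,v^\star)\le\J_r(g;\psi^\star,v)\qquad\text{for all }(\psi,v)\in\mathcal H^\psi\times\mathcal H^v .
\]
We look for a leader for which the saddle point exists, is unique, and produces a state with $y(T)=0$. The size of the data is measured by a number $R>0$, not assumed small, such that
\begin{equation}\label{data}
\|y_0\|\le R,\qquad \sum_{i=0}^2\E_t\int_t^T\|y_d^i(s)\|^2_{L^2(\mathcal O_d^i)}\,ds\le R^2(T-t)\quad\text{a.s., for every }t\in[0,T].
\end{equation}
Every $y_0\in H$ and all targets $y_d^i\in L^\infty_\F(0,T;L^2(\mathcal O_d^i))$ satisfy \eqref{data} for some $R$. In particular, time-independent profiles are allowed.

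Our main result reads as follows.

\begin{thm}[Robust Stackelberg strategy]\label{main}
For all $T,R>0$ there are constants $\beta_0,C_R>0$, depending only on $T,R,k,\eta,\|a\|_\infty,\|b\|_\infty$, with the following property. Let $\mathcal D,\mathcal O_d^0,\mathcal O_d^1,\mathcal O_d^2$ be arbitrary measurable sets, let $\beta,\delta_1,\delta_2\ge\beta_0$, and assume \eqref{data}. Then there is a leader $\widehat g\in L^2_\F(0,T;H)$ for which \eqref{cost} has exactly one saddle point in $\mathcal H^\psi\times\mathcal H^v$, and the associated solution $\widehat y$ of \eqref{state} satisfies
\[
\widehat y(T,\cdot)=0\quad\text{in }(0,1),\quad\text{a.s.}
\]
Furthermore,
\begin{equation}\label{bounds}
\E\iint_Q|\widehat g|^2\,dx\,dt\le C_R,\qquad \|\widehat y(t)\|\le C_R\,(T-t)^{1/40}\quad\text{for all }t\in[0,T],\ \text{a.s.}
\end{equation}
\end{thm}

The proof also covers the problem without disturbances.

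\begin{prop}[Stackelberg strategy]\label{nodist}
Let $\psi=0$ and $\beta\ge\beta_0$, and assume \eqref{data}. There is $\widehat g\in L^2_\F(0,T;H)$ such that $\J_r(\widehat g;0,\cdot)$ has a unique minimizer in $\mathcal H^v$, the associated state vanishes at time $T$ a.s., and \eqref{bounds} holds. In particular (take $\mathcal D=\emptyset$), equation \eqref{state} with $v=\psi_1=\psi_2=0$ is null controllable by $g$ alone, from every $y_0\in H$ and in every time $T>0$.
\end{prop}

Hierarchical control of PDEs was initiated by Lions \cite{Lions}, and the saddle point formulation of robustness is that of \cite{BTZ}. The two were combined in \cite{HSdT} for heat equations, and in \cite{BM} to obtain a local result for the deterministic KS equation. For linear stochastic parabolic equations, see \cite{OBEM}.

The closest work is that of Elgrou, Oukdach and Rhandi \cite{EOR}, from which we take the setting and the functional \eqref{cost}. Their Theorem 1.1 concerns \eqref{state} \emph{without} the term $yy_x$, for large $\beta,\delta_1,\delta_2$. Besides $g$, it uses a second leader $f\chi_{\mathcal O}$ in the drift. It assumes that $\mathcal O\cap\mathcal O_d^0$ is nonempty and not contained in $\mathcal O_d^1\cup\mathcal O_d^2$. It also requires the targets to be square integrable against a weight growing like $e^{C/(T-t)}$. Among the open problems listed there are the nonlinear equation, the use of only one leader, and coinciding observation regions. Theorem \ref{main} answers the first of these for data satisfying \eqref{data}, and answers the other two for the nonlinear equation.

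Even without a follower, null controllability of forward stochastic parabolic equations with general coefficients is usually obtained with one control in the drift and one in the diffusion \cite{TZ,GCL}. This extends to globally Lipschitz nonlinearities \cite{HLP1,ZGY}. For nonlinearities such as $yy_x$, the results of \cite{HLP2,HP1} concern small data and hold with probability close to one. A localized drift control alone suffices for special noise coefficients \cite{Lu,LW1,HP2}, but not in general \cite{HL}. To our knowledge, the last assertion of Proposition \ref{nodist} is already new.

\begin{rmk}
Multiplying the state, the inputs and the targets by $\varkappa$ shows that Theorem \ref{main} holds with $\varkappa\,yy_x$ in place of $yy_x$ for every $\varkappa\ne0$, with constants depending on $\varkappa$. It fails for $\varkappa=0$ (Remark \ref{linear}), so it does not contain the two-leader linear theorem of \cite{EOR}. Two further differences should be noted. First, in \cite{EOR} the leaders have minimal cost, bounded quadratically by the data. We do not prove minimality, and a quadratic bound is false in our setting (Remark \ref{nonquadratic}). Second, \eqref{data} covers all deterministic targets allowed in \cite{EOR}, but for random targets it asks for a bound that is uniform in $\omega$.
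\end{rmk}

\begin{rmk}
The idea of the proof is the following. In a very short time, the leader can add to the state a wave $\pm A(x)e_\nu(x)$ of frequency $\nu$, with the sign chosen by a fair coin. The wave decays at the rate $\lambda=\eta\nu^4$. Its square does not depend on the sign and leaves behind the displacement $-(A^2)_x/(4\lambda)$. We choose $A$ so that this cancels the current state, and we repeat the operation on intervals accumulating at $T$.

Producing low modes by the self-interaction of oscillations is a known device. It appears in norm inflation \cite{BP}, in convex integration \cite{DLS} and, in a form close to ours, in the nonuniqueness construction of \cite{CP}. Its use for control is in the spirit of the Agrachev--Sarychev method \cite{AS} and of Coron's return method \cite{Coron}. The time iteration goes back to \cite{LR}. Removing a mean-zero residual through the diffusion control, by martingale representation, is the principle of \cite{LW2}. The difficulty here is that the waves must become small for the cost to be finite. Their linear effects, through $a$ and through the response of the other players, are then larger than the useful quadratic effect, and have to be cancelled.
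\end{rmk}

We leave the following questions open:
\begin{itemize}
\item Is the infimum of the leader's cost attained?
\item Can $\beta_0$ be chosen independently of $R$?
\item What remains true when $g$ acts only on a subinterval?
\end{itemize}

Section \ref{s2} reduces the game to a coupled forward--backward system. Section \ref{s3} constructs the waves and their random signs. Section \ref{s4} controls the coupled system near the final time, and Section \ref{s5} treats large initial states and completes the proof.

Throughout, $C$ denotes deterministic constants depending only on $T,R,k,\eta,\|a\|_\infty,\|b\|_\infty$. Any further dependence is displayed.

\section{The Robust Follower Problem: Well-Posedness and Verification}\label{s2}

Define $L,L^*,M:V\to V'$ and the $V'$-valued process $Y_d$ by
\begin{gather*}
Lu=\eta u_{xxxx}+u_{xxx}+ku_{xx},\qquad L^*u=\eta u_{xxxx}-u_{xxx}+ku_{xx},\\
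\langle Mu,\varphi\rangle=\sum_{i=0}^2\int_{\mathcal O_d^i}\partial_x^iu\,\partial_x^i\varphi\,dx,\qquad
\langle Y_d,\varphi\rangle=\sum_{i=0}^2\int_{\mathcal O_d^i}y_d^i\,\partial_x^i\varphi\,dx .
\end{gather*}
For $\varphi\in V$ we have $\|\varphi\|_{L^\infty}\le\|\varphi_x\|_{L^\infty}\le\|\varphi\|_V$. Hence $\|Mu\|_{V'}\le3\|u\|_V$, and \eqref{data} gives
\begin{equation}\label{Yd}
\E_t\int_t^T\|Y_d\|_{V'}^2\,ds\le3R^2(T-t).
\end{equation}
For the same reason,
\begin{equation}\label{bil}
\|(uw)_x\|_{V'}\le\|u\|\,\|w\|,\qquad \|uw_x\|\le\|u\|\,\|w\|_V,\qquad \|uw_x\|_{V'}\le2\|u\|_V\|w\| .
\end{equation}
In the last inequality $w$ need only belong to $H$, with $\langle uw_x,\varphi\rangle:=-\langle w,(u\varphi)_x\rangle$. For $u\in V$ we have $\langle uu_x,u\rangle=0$ and $\langle Lu,u\rangle\ge\frac\eta2\|u\|_V^2-C\|u\|^2$. Thus the solutions of $u'+Lu=F_1+F_2$ on $I=[s_0,s_1]\subset[0,T]$ satisfy
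\begin{equation}\label{energy}
|u|_I\le C\big(\|u(s_0)\|+\|F_1\|_{L^1(I;H)}+\|F_2\|_{L^2(I;V')}\big).
\end{equation}
The same holds for $-u'+L^*u=F_1+F_2$, with $u(s_1)$ in place of $u(s_0)$.

\begin{lm}\label{forward}
Let $I=[0,s_1]\subset[0,T]$, $y_0\in H$ and $F,G\in L^2_\F(I;H)$. The problem
\[
dy+(Ly+yy_x)\,dt=(ay+F)\,dt+(by+G)\,dW,\qquad y(0)=y_0,
\]
has a unique solution in $\mathcal S(I)$. Suppose that $\sup_I\|y\|\le R_1$ a.s., and let $\widetilde y$ be the solution with data $(y_0,\widetilde F,\widetilde G)$. Then
\begin{equation}\label{stab}
\E\int_I\|\widetilde y-y\|_V^2\,dt\le C(R_1)\,\E\int_I\big(\|\widetilde F-F\|^2+\|\widetilde G-G\|^2\big)dt .
\end{equation}
If in addition $b=0$ and $\widetilde G=G$, then $|\widetilde y-y|_I\le C(R_1)\|\widetilde F-F\|_{L^2(I;H)}$ a.s.
\end{lm}

\begin{proof}
Let $\pi_j$ be the radial projection onto the ball of radius $j$ in $H$, and put $B_j(y)=\frac12((\pi_jy)^2)_x$. By \eqref{bil}, $B_j:H\to V'$ is globally Lipschitz. Also $\langle B_j(y),y\rangle=0$ for $y\in V$. With $B_j(y)$ in place of $yy_x$, the coefficients are hemicontinuous, weakly monotone, coercive and of linear growth. The truncated equation therefore has a unique solution $y^j\in\mathcal S(I)$ by \cite[Theorem 4.2.4]{LiuR}. It\^o's formula and the Burkholder--Davis--Gundy and Gr\"onwall inequalities bound $y^j$ in $\mathcal S(I)$ uniformly in $j$. The processes $y^j$ and $y^{j+1}$ agree until $\|y^j\|$ reaches $j$, and the probability that this happens is $O(j^{-2})$. They thus define a solution, which lies in $\mathcal S(I)$ by Fatou's lemma. Uniqueness follows by stopping.

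For $w=\widetilde y-y$ we have $\widetilde y\widetilde y_x-yy_x=(yw)_x+ww_x$ and
\[
|\langle(yw)_x+ww_x,w\rangle|\le R_1\|w\|\,\|w\|_V .
\]
The energy identity for $w$ and Gr\"onwall's inequality give both estimates. In the second case the identity has no stochastic integral and is used pathwise.
\end{proof}

Note that \eqref{stab} requires no bound on $\widetilde y$.

\begin{lm}\label{backward}
Let $I=[s_0,s_1]\subset[0,T]$, and let $y\in L^\infty_\F(I;H)$ have norm at most $R_1$. Let $z_1\in L^2(\Omega;H)$ be $\F_{s_1}$-measurable, $F_1\in L^2_\F(I;H)$ and $F_2\in L^2_\F(I;V')$. The linear equation
\[
-dz+L^*z\,dt=(az+yz_x+bZ+F_1+F_2)\,dt-Z\,dW,\qquad z(s_1)=z_1,
\]
has a unique solution $(z,Z)\in\mathcal S(I)\times L^2_\F(I;H)$. For every $t\in I$, a.s.,
\begin{equation}\label{bsde}
\|z(t)\|^2+\E_t\int_t^{s_1}\big(\|z\|_V^2+\|Z\|^2\big)ds\le C(R_1)\,\E_t\Big[\|z_1\|^2+\int_t^{s_1}\big((s_1-t)\|F_1\|^2+\|F_2\|_{V'}^2\big)ds\Big].
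\end{equation}
\end{lm}

\begin{proof}
Fix $t<s_1$. Apply It\^o's formula to $\|z\|^2$ on $[s,s_1]$ for $s\ge t$, and take $\E_t$. Use $|\langle yz_x,z\rangle|\le R_1\|z\|_V\|z\|$ and
\[
2\langle F_1,z\rangle\le(s_1-t)\|F_1\|^2+(s_1-t)^{-1}\|z\|^2 .
\]
After absorbing the terms in $\|z\|_V$ and $\|Z\|$, apply Gr\"onwall's inequality. The rate is $C(R_1)+(s_1-t)^{-1}$ and the interval has length $s_1-t$, which gives \eqref{bsde}. Existence follows from the same estimate by the usual Galerkin argument for linear backward equations.
\end{proof}

For a deterministic function $K\in L^\infty(0,1)$, consider the \emph{optimality system}
\begin{equation}\label{OS}
\begin{cases}
dy+(Ly+yy_x)\,dt=(ay+Kz)\,dt+G\,dW,\\
-dz+L^*z\,dt=(az+yz_x+bZ+My-Y_d)\,dt-Z\,dW,\qquad z(T)=0 .
\end{cases}
\end{equation}
A solution on $I=[s_0,T]$ is a quadruple with $y,z\in\mathcal S(I)$ and $G,Z\in L^2_\F(I;H)$. We regard the total diffusion coefficient $G$ as the control. The functional $\J_r$ need not be convex--concave. Nevertheless, a bounded solution of \eqref{OS} gives a global saddle point.

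\begin{prop}\label{verif}
For each $R_1>0$ there is $\beta_1=C(R_1)$ with the following property. Let $\beta,\delta_1,\delta_2\ge\beta_1$ and $K=\delta_1^{-1}-\beta^{-1}\chi_{\mathcal D}$. Let $(y,G,z,Z)$ solve \eqref{OS} on $[0,T]$, with $y(0)=y_0$ and $\|y(t)\|,\|z(t)\|\le R_1$ for all $t$, a.s. Put
\begin{equation}\label{char}
g=G-by-\frac Z{\delta_2},\qquad\psi_1^\star=\frac z{\delta_1},\qquad\psi_2^\star=\frac Z{\delta_2},\qquad v^\star=-\frac z\beta\,\chi_{\mathcal D}.
\end{equation}
Then $(\psi^\star,v^\star)$ is the unique saddle point for the leader $g$, and its state is $y$.
\end{prop}

\begin{proof}
By \eqref{char}, $y$ solves \eqref{state} with inputs $(g,\psi^\star,v^\star)$. Let $y+w$ be the state for the inputs $(g,\psi^\star+\widetilde\psi,v^\star+\widetilde v)$, with $\widetilde v$ extended by zero outside $\mathcal D$. Then $w(0)=0$ and
\[
dw+\big(Lw+(yw)_x+ww_x\big)dt=(aw+\widetilde v+\widetilde\psi_1)\,dt+(bw+\widetilde\psi_2)\,dW .
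\]
Apply It\^o's formula to $\langle w,z\rangle$ and use $\langle(yw)_x,z\rangle=-\langle w,yz_x\rangle$. The stochastic integrals have mean zero because $w,z\in\mathcal S([0,T])$. The cubic term is integrable because $|\langle ww_x,z\rangle|\le R_1\|w\|_V^2$. We obtain
\[
\E\int_0^T\langle My-Y_d,w\rangle\,dt=\E\int_0^T\big(\langle\widetilde v+\widetilde\psi_1,z\rangle+\langle\widetilde\psi_2,Z\rangle-\langle ww_x,z\rangle\big)dt .
\]
Expanding the squares in \eqref{cost} and using \eqref{char}, we arrive at the identity
\begin{equation}\label{exact}
\begin{aligned}
\J_r(g;\psi^\star+\widetilde\psi,v^\star+\widetilde v)-\J_r(g;\psi^\star,v^\star)
={}&\frac12\,\E\int_0^T\big(\beta\|\widetilde v\|^2-\delta_1\|\widetilde\psi_1\|^2-\delta_2\|\widetilde\psi_2\|^2\big)dt\\
&+\E\int_0^T\Big(\frac12\langle Mw,w\rangle-\langle ww_x,z\rangle\Big)dt .
\end{aligned}
\end{equation}
By \eqref{stab}, the last line has modulus at most $C_1\E\int_0^T(\|\widetilde v\|^2+\|\widetilde\psi_1\|^2+\|\widetilde\psi_2\|^2)\,dt$, with $C_1=C(R_1)$. Take $\beta_1=4C_1$. Then both saddle inequalities hold, and they are strict for $\psi\neq\psi^\star$ and for $v\ne v^\star$, respectively. Any saddle point $(\psi',v')$ satisfies
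\[
\J_r(g;\psi^\star,v^\star)\le\J_r(g;\psi^\star,v')\le\J_r(g;\psi',v')\le\J_r(g;\psi',v^\star)\le\J_r(g;\psi^\star,v^\star).
\]
By strictness, it equals $(\psi^\star,v^\star)$.
\end{proof}

\section{Oscillating Solutions of Fourth-Order Parabolic Equations}\label{s3}

The form associated with $L$ is bounded and quasi-coercive on $V$. Hence $-L$ generates an analytic semigroup $S(t)$ on $H$, and $D(L)=D(L^*)=H^4(0,1)\cap V$. For $0<t\le T+4$, analyticity and interpolation give
\begin{equation}\label{S1}
\|L^jS(t)\|\le Ct^{-j}\quad(0\le j\le5),\qquad \|S(t)u\|_{H^j}+\|S(t)^*u\|_{H^j}\le Ct^{-j/4}\|u\|\quad(0\le j\le4).
\end{equation}
We combine this with the identity $I-S(s)=\int_0^sLS(s')\,ds'$, with duality, and with the inequality $\|\varphi\|_{L^\infty}^2\le C\|\varphi\|\,\|\varphi\|_{H^1}$. For $0<s,t\le T+4$ and $j\le 4$, we get
\begin{equation}\label{S2}
\|(I-S(s))^jS(t)\|\le C(s/t)^j,\qquad \|S(t)h_x\|\le C\min\big\{t^{-1/4}\|h\|,\ t^{-3/8}\|h\|_{L^1}\big\}.
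\end{equation}
Splitting the integral at $t/2$, we also see that for $\lambda,t>0$,
\begin{equation}\label{conv}
\int_0^t(t-s)^{-3/8}(1+\lambda s)^{-2}\,ds\le C\lambda^{-1}t^{-3/8}.
\end{equation}

\subsection{Damped Waves}

Let $\nu\in\frac\pi2+2\pi\mathbb N$ be such that $\lambda:=\eta\nu^4\ge1$. Fix $\zeta\in C^\infty([0,1])$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,1]$, and put
\[
e_\nu(x)=\sin\nu x-\cos\nu x+\zeta(x)e^{-\nu x}-\zeta(1-x)e^{-\nu(1-x)} .
\]
Since $\sin\nu=1$ and $\cos\nu=0$, both $e_\nu$ and $e_\nu'$ vanish at $0$ and $1$. Direct computation gives
\begin{equation}\label{carrier}
\begin{gathered}
|\partial_x^je_\nu|\le C\nu^j\quad(0\le j\le4),\qquad|\partial_x^4e_\nu-\nu^4e_\nu|\le C,\\
e_\nu^2=1-\sin2\nu x+\varrho,\qquad|\varrho(x)|\le C\big(e^{-\nu x}+e^{-\nu(1-x)}\big).
\end{gathered}
\end{equation}
For an amplitude $A\in H^4(0,1)$, define
\[
[A]_\nu=\|A\|+\sum_{j=1}^4\nu^{1-j}\|\partial_x^jA\|,\qquad
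U^\nu_A(t)=(1-e^{-1})^{-4}\,S(t)\big(I-S(1/\lambda)\big)^4(Ae_\nu).
\]
Note that $\|A\|_{L^\infty}\le C[A]_\nu$. The function $U^\nu_A$ is linear in $A$ and solves $U'+LU=0$. The factor $(I-S(1/\lambda))^4$ suppresses the slowly decaying part of $Ae_\nu$.

\begin{lm}\label{wave}
For $0\le t\le T$, the function $U=U_A^\nu$ satisfies
\[
\|U(t)\|+\lambda^{-1/2}\|U(t)\|_V\le C[A]_\nu(1+\lambda t)^{-4},\qquad\|U(t)-e^{-\lambda t}Ae_\nu\|\le C[A]_\nu\,\nu^{-1}.
\]
\end{lm}

\begin{proof}
We may assume $[A]_\nu=1$. Then $Ae_\nu\in D(L)$ and $\|Ae_\nu\|\le C$. Leibniz' rule and \eqref{carrier} give $\|(L-\lambda)(Ae_\nu)\|\le C\nu^3$. In particular, $\|U(t)\|+\lambda^{-1}\|LU(t)\|\le C$. For $\lambda t\ge1$, \eqref{S1} and the identity for $I-S(s)$ bound the same sum by $C(\lambda t)^{-4}$. Since $\|U\|_V^2\le C\|U\|(\|LU\|+\|U\|)$, the first estimate follows.

For $t\le T+4$ we have
\[
\|S(t)(Ae_\nu)-e^{-\lambda t}Ae_\nu\|=\Big\|\int_0^te^{-\lambda s}S(t-s)(L-\lambda)(Ae_\nu)\,ds\Big\|\le C\nu^3\lambda^{-1}\le C\nu^{-1}.
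\]
To get the second estimate, expand $(I-S(1/\lambda))^4$ and apply this bound at the times $t+j/\lambda$, $0\le j\le4$.
\end{proof}

The next estimate identifies the drift generated by a wave.

\begin{thm}\label{kick}
Let $0<\tau\le\min\{1,T\}$ and $\tau\nu^3\ge1$. Then $U=U^\nu_A$ satisfies
\[
\Big\|\int_0^\tau S(\tau-s)\big(U(s)^2\big)_x\,ds-\frac1{2\lambda}S(\tau)(A^2)_x\Big\|\le\frac{C[A]_\nu^2}{\lambda}\Big(\frac1{\tau^{1/4}\nu}+\frac1{\tau\nu^3}\Big).
\]
\end{thm}

\begin{proof}
Assume $[A]_\nu=1$. Put $\Lambda=\tau^{-1/4}$, so that $1\le\Lambda\le\nu$, and let $\epsilon=\Lambda\nu^{-1}+\Lambda^4\nu^{-3}$. We show that each error is at most $C\epsilon/\lambda$.

\noindent\textbf{Step 1. Replacing $U$ by its leading term.} By \eqref{S2} and Lemma \ref{wave}, the integral over $[\tau/2,\tau]$ has norm at most
\[
C\tau^{5/8}(1+\lambda\tau)^{-8}\le C\tau^{1/3}(\lambda\tau)^{-3}\le C\lambda^{-1}(\tau\nu^3)^{-8/3}\le C\epsilon/\lambda .
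\]
For $s\le\tau/2$, set $\Delta(s)=U(s)-e^{-\lambda s}Ae_\nu$ and write
\begin{equation}\label{split}
U^2=e^{-2\lambda s}A^2+e^{-2\lambda s}A^2(e_\nu^2-1)+2e^{-\lambda s}Ae_\nu\Delta+\Delta^2 .
\end{equation}
Lemma \ref{wave} gives $\|\Delta(s)\|\le C\min\{\nu^{-1},(1+\lambda s)^{-4}\}$. Hence the third term has $L^2$ norm at most $C\nu^{-1}e^{-\lambda s}$, and the fourth has $L^1$ norm at most $C\nu^{-3/2}(1+\lambda s)^{-2}$. By \eqref{S2}, together they contribute at most $C\lambda^{-1}(\Lambda/\nu+(\Lambda/\nu)^{3/2})\le C\epsilon/\lambda$.

\noindent\textbf{Step 2. The oscillating term.} We claim that
\begin{equation}\label{osc}
\big\|S(t)\big(A^2(e_\nu^2-1)\big)_x\big\|\le C\epsilon\qquad\text{for }\tau/2\le t\le\tau .
\end{equation}
Let $\varphi=S(t)^*\varphi_0$ with $\|\varphi_0\|=1$, and put $\Psi=A^2\varphi_x$. By duality we must bound $\int_0^1\Psi\,(\varrho-\sin2\nu x)\,dx$. We have $\|\varphi\|_{H^j}\le C\Lambda^j$ for $j\le4$, and
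\[
\|A^2\|_{H^j}\le C\|A\|_{L^\infty}\|A\|_{H^j}\le C\nu^{j-1}\qquad(1\le j\le3).
\]
Integrate by parts three times. The first two integrations produce no boundary terms, because $\Psi$ and $\sin2\nu x$ vanish at $0$ and $1$. Therefore
\[
\Big|\int_0^1\Psi\sin2\nu x\,dx\Big|\le C\nu^{-3}\|\Psi\|_{W^{3,1}}\le C\nu^{-3}\big(\Lambda^4+\nu\Lambda^2+\nu^2\Lambda\big)\le C\epsilon .
\]
Next, $|\varphi_x(x)|\le\|\varphi_{xx}\|_{L^\infty}\min\{x,1-x\}$ and $\|\varphi_{xx}\|_{L^\infty}\le C\Lambda^{5/2}$. By \eqref{carrier},
\[
\int_0^1|\Psi\varrho|\,dx\le C\Lambda^{5/2}\nu^{-2}=C(\Lambda\nu^{-1})^{1/2}(\Lambda^4\nu^{-3})^{1/2}\le C\epsilon .
\]
This proves \eqref{osc}. The second term of \eqref{split} thus contributes at most $C\epsilon/\lambda$.

\noindent\textbf{Step 3. The main term.} We have $\|(A^2)_x\|\le C$. By \eqref{S2},
\[
\Big\|\int_0^{\tau/2}e^{-2\lambda s}S(\tau-s)\,ds-\frac{S(\tau)}{2\lambda}\Big\|\le C\int_0^\infty e^{-2\lambda s}\,\frac s\tau\,ds+\frac{Ce^{-\lambda\tau}}\lambda\le\frac C{\lambda^2\tau}\le\frac{C\epsilon}\lambda .
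\]
This completes the proof.
\end{proof}

\subsection{Random Signs}

A diffusion control can only create a wave whose mean is zero. We therefore multiply the wave by a random sign, which we choose almost uncorrelated with $a$.

\begin{lm}\label{coin}
Let $0\le s_0<s_0+\vartheta\le s_1\le T$ and $\varepsilon>0$. There is a continuous martingale $\mu(t)=\int_{s_0}^t\sigma\,dW$ on $[s_0,s_1]$ with $|\mu|\le1$ which, on $[s_0+\vartheta,s_1]$, is constant in time with values in $\{-1,1\}$. Moreover, a.s.,
\[
\E_t\int_t^{s_1}\sigma^2\,ds\le1\quad(s_0\le t\le s_1),\qquad\int_{s_0}^{s_1}\big\|\E_{s_0}[\mu(t)a(t)]\big\|^2dt\le\varepsilon^2 .
\]
\end{lm}

\begin{proof}
Divide $[s_0,s_0+\vartheta]$ into $J$ equal intervals, and let $\xi_1,\dots,\xi_J$ be the signs of the increments of $W$ on them. These are independent symmetric signs, independent of $\F_{s_0}$. Regard $a$ as a random element of $\mathcal K=L^2(s_0,s_1;H)$, and set $c_j=\E_{s_0}[\xi_ja]$. Expanding $\E_{s_0}\|a-\sum_j\xi_jc_j\|_{\mathcal K}^2\ge0$ gives
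\[
\sum_{j=1}^J\|c_j\|_{\mathcal K}^2\le T\|a\|_\infty^2 .
\]
Let $j_*$ be the first index minimizing $\|c_j\|_{\mathcal K}$. It is $\F_{s_0}$-measurable. Hence $\xi=\xi_{j_*}$ satisfies $\E_{s_0}\xi=0$ and $\|\E_{s_0}[\xi a]\|_{\mathcal K}^2\le T\|a\|^2_\infty/J$. Choose $J$ so that the last number is at most $\varepsilon^2$. Put $\mu(t)=\E_t\xi$, and obtain $\sigma$ from the martingale representation theorem. Then $\E_t\int_t^{s_1}\sigma^2ds=1-\mu(t)^2$. Finally, $\E_{s_0}[\mu(t)a(t)]=\E_{s_0}[\xi a(t)]$ because $a$ is adapted.
\end{proof}

\section{Null Controllability of the Coupled Stochastic KS--KdV System near the Final Time}\label{s4}

In this section we solve \eqref{OS} with $y(T)=0$ on a short terminal interval, starting from a small state. The targets are not assumed small.

\begin{prop}\label{end}
There are $t^*\in[T/2,T)$ and $\varepsilon^*,C>0$, depending only on $T,R,k,\eta,\|a\|_\infty,\|b\|_\infty$, with the following property. Assume \eqref{Yd} and $|K|\le1$. To every $\F_{t^*}$-measurable $\ell^*$ with $\|\ell^*\|\le\varepsilon^*$ a.s., one can assign a solution of \eqref{OS} on $[t^*,T]$ such that $y(t^*)=\ell^*$ and
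\[
\|y(t)\|+\|z(t)\|\le C(T-t)^{1/40}\quad\text{for all }t,\ \text{a.s.},\qquad\E\int_{t^*}^T\big(\|G\|^2+\|Z\|^2\big)dt\le C .
\]
The map $\mathcal Z:\ell^*\mapsto z(t^*)$ is Lipschitz in $L^\infty(\Omega;H)$ with constant $C$.
\end{prop}

\begin{proof}
The proof has six steps. In Steps 1--5, constants are independent of the indices $n$ and $n_0$.

\noindent\textbf{Step 1. Scales and unknowns.} Put
\[
r_n=2^{-n},\qquad t_n=T-r_n^{40},\qquad I_n=[t_n,t_{n+1}),\qquad\tau_n=t_{n+1}-t_n .
\]
Let $\nu_n$ be the least element of $\frac\pi2+2\pi\mathbb N$ with $\nu_n\ge r_n^{-14}$, and let $\lambda_n=\eta\nu_n^4$. Writing $\asymp$ for two-sided bounds up to constants, we have
\begin{equation}\label{scales}
\tau_n\asymp r_n^{40},\qquad\lambda_n^{-1}\asymp r_n^{56},\qquad(\lambda_n\tau_n)^{-1}\asymp r_n^{16},\qquad\frac1{\tau_n^{1/4}\nu_n}+\frac1{\tau_n\nu_n^3}\le Cr_n^2 .
\end{equation}
We consider $n\ge n_0$, where $n_0$ is so large that $t_{n_0}\ge T/2$, $\lambda_n\ge1$ and $\tau_n\nu_n^3\ge1$. It will be fixed in Step 6. Set $t^*=t_{n_0}$ and $\varepsilon^*=r_{n_0}^{59}/2$. Let $\mu_n=\int_{t_n}^{\cdot}\sigma_n\,dW$ be given by Lemma \ref{coin} on $[t_n,t_{n+1}]$, with $\vartheta=r_n^{80}$ and $\varepsilon=r_n^{59}$. These martingales do not depend on the unknowns introduced next.

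We seek $y=m+u$ and $z=p+q$. Here $m$ consists of waves, $p$ is their direct effect on the adjoint state, and $u,q$ are remainders. A further unknown $\ell_n$ stands for $y(t_n)$. Let $\X$ be the Banach space of triples $X=((\ell_n)_{n\ge n_0},u,q)$ such that $\ell_n$ is $\F_{t_n}$-measurable, $u\in L^2_\F(t^*,T;V)$, $q\in L^2_\F(t^*,T;H)$, and
\[
\|X\|_\X:=\sup_{n\ge n_0}\ \operatorname*{ess\,sup}_\Omega\ \max\big\{r_n^{-59}\|\ell_n\|,\ r_n^{-29}|u|_{I_n},\ r_n^{-39/2}\|q\|_{L^\infty(I_n;H)}\big\}<\infty .
\]
In Steps 2--5 we assume $\|X\|_\X\le2$. When working on a single interval $I_n$, we drop the index from $r,\tau,\nu,\lambda$ and use the variable $s=t-t_n$.

\noindent\textbf{Step 2. Definition of a map $\T$.} Put
\[
\Phi_n(x)=\frac{2\lambda}{r^2}\int_0^x\big(S(1/\lambda)\ell_n\big)(x')\,dx',\qquad A_n=1+\Phi_n,\qquad U_n(t)=r\,U^\nu_{A_n}(t-t_n).
\]
By \eqref{S1} and \eqref{scales}, $[\Phi_n]_\nu\le C\lambda r^{-2}\|\ell_n\|\le Cr$, and so $[A_n]_\nu\le C$. Let $P_n$ be the pathwise solution of
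\[
-P_n'+L^*P_n=MU_n\quad\text{on }I_n,\qquad P_n(t_{n+1})=0 .
\]
The whole paths of $U_n$ and $P_n$ are $\F_{t_n}$-measurable. By \eqref{energy}, $|P_n|_{[t,t_{n+1}]}\le C\|U_n\|_{L^2(t,t_{n+1};V)}$. Lemma \ref{wave} therefore gives
\begin{equation}\label{UP}
\|U_n(t)\|+\|P_n(t)\|\le Cr(1+\lambda s)^{-3},\qquad|U_n|_{I_n}+|P_n|_{I_n}\le Cr,\qquad\|U_n(t_{n+1})\|\le Cr^{65}.
\end{equation}
On $I_n$, define
\[
m=\mu_nU_n,\qquad p=\mu_nP_n,\qquad Z^p=\sigma_nP_n,\qquad y=m+u,\qquad F=am+Kp .
\]
Then $m(t_n)=p(t_n)=0$ and $|y|_{I_n}\le Cr$. By It\^o's formula,
\begin{equation}\label{mp}
dm+Lm\,dt=\sigma_nU_n\,dW,\qquad-dp+L^*p\,dt=Mm\,dt-Z^p\,dW\qquad\text{on }I_n .
\end{equation}
The term $F$ is linear in the wave. From \eqref{UP} we only get $\|F\|_{L^1(I_n;H)}\le Cr^{57}$, which exceeds the size allowed for $\ell_{n+1}$. To remove its effect, we introduce
\[
\Xi_n=S(1/\lambda)\int_{I_n}F\,dt,\qquad N_n(t)=\E_t\Xi_n-\E_{t_n}\Xi_n=\int_{t_n}^t\Gamma_n\,dW .
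\]

We now define $\T X=((\widetilde\ell_n),\widetilde u,\widetilde q)$. On $I_n$, let
\begin{equation}\label{utilde}
\widetilde u(t)=S(t-t_n)\big(\ell_n-N_n(t)\big)+\int_{t_n}^tS(t-t')\Big[F+au+Kq-\frac12(y^2)_x\Big](t')\,dt' .
\end{equation}
Set $\widetilde\ell_{n_0}=\ell^*$ and $\widetilde\ell_{n+1}=\lim_{t\uparrow t_{n+1}}(m+\widetilde u)(t)$. Finally, let $(\widetilde q,Z^q)$ be the solution on $[t^*,T]$ of
\begin{equation}\label{qtilde}
\begin{gathered}
-d\widetilde q+L^*\widetilde q\,dt=(a\widetilde q+bZ^q+F_1+F_2)\,dt-Z^q\,dW,\qquad\widetilde q(T)=0,\\
F_1=ap+bZ^p+yp_x,\qquad F_2=yq_x+Mu-Y_d .
\end{gathered}
\end{equation}
The required integrability of $F_1$ and $F_2$ is checked in Step 5.

\noindent\textbf{Step 3. Estimate of $\widetilde u$.} By \eqref{bil}, \eqref{scales} and \eqref{UP},
\begin{equation}\label{sources}
\|au+Kq\|_{L^1(I_n;H)}\le Cr^{59+1/2},\qquad\|(y^2)_x\|_{L^2(I_n;V')}\le C\big(r^2\lambda^{-1/2}+\tau^{1/2}r^{58}\big)\le Cr^{30}.
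\end{equation}
Moreover, $N_n(t)$ is the image under $S(1/\lambda)$ of a vector of norm at most $Cr^{57}$. By \eqref{S1},
\[
|S(\cdot-t_n)N_n|_{I_n}\le Cr^{57}\big(1+(\lambda\tau)^{1/2}\big)\le Cr^{49}.
\]
Applying \eqref{energy} to the remaining part of \eqref{utilde}, we obtain
\begin{equation}\label{estu}
|\widetilde u|_{I_n}\le Cr_n^{30}.
\end{equation}

\noindent\textbf{Step 4. Estimate of $\widetilde\ell_{n+1}$.} Since $N_n(t_{n+1})=\Xi_n-\E_{t_n}\Xi_n$, we have $\widetilde\ell_{n+1}=E_1+E_2+E_3+E_4$, where
\begin{align*}
E_1&=S(\tau)\ell_n-\frac12\int_0^\tau S(\tau-s)(U_n^2)_x\,ds,\\
E_2&=\int_0^\tau\big[S(\tau-s)-S(\tau+1/\lambda)\big]F\,ds+S(\tau)\E_{t_n}\Xi_n,\\
E_3&=\mu_n(t_{n+1})U_n(t_{n+1})+\int_0^\tau S(\tau-s)(au+Kq)\,ds,\\
E_4&=-\frac12\int_0^\tau S(\tau-s)\big((\mu_n^2-1)U_n^2+2mu+u^2\big)_x\,ds .
\end{align*}
The choice of $A_n$ gives $\frac{r^2}{4\lambda}(A_n^2)_x=(1+\Phi_n)\,S(1/\lambda)\ell_n$. By Theorem \ref{kick}, \eqref{S2} and \eqref{scales},
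\[
\|E_1\|\le\|S(\tau)(I-S(1/\lambda))\ell_n\|+C\|\Phi_n\|_{L^\infty}\|\ell_n\|+Cr^4\lambda^{-1}\le C\big(r^{75}+r^{60}+r^{60}\big).
\]

For $E_2$, we use $\|S(\tau-s)-S(\tau+1/\lambda)\|\le C(1+\lambda s)/(\lambda\tau)$. This follows from \eqref{S2} when $s\le\tau/2$, and from the boundedness of $S$ otherwise. By \eqref{UP}, the integral in $E_2$ then has norm at most $Cr\lambda^{-2}\tau^{-1}\le Cr^{73}$. Next, $U_n$ and $KP_n$ are $\F_{t_n}$-measurable and $\E_{t_n}\mu_n(t)=0$. Hence
\[
\E_{t_n}\Xi_n=S(1/\lambda)\int_{I_n}\E_{t_n}[\mu_na]\;U_n\,dt .
\]
By Lemma \ref{coin}, its norm is at most $Cr^{59}\|U_n\|_{L^2(I_n;V)}\le Cr^{60}$. Thus $\|E_2\|\le Cr^{60}$.

From \eqref{UP} and \eqref{sources} we get $\|E_3\|\le Cr^{59+1/2}$. In $E_4$, the factor $\mu_n^2-1$ vanishes for $s\ge r^{80}$. The $L^1$ estimate in \eqref{S2}, together with \eqref{conv}, gives
\[
\|E_4\|\le C\big(\tau^{-3/8}r^{80}r^2+\tau^{-3/8}\lambda^{-1}r\,r^{29}+\tau^{5/8}r^{58}\big)\le C\big(r^{67}+r^{71}+r^{83}\big).
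\]
Since $r_n=2r_{n+1}$, we conclude that
\begin{equation}\label{estl}
\|\widetilde\ell_{n+1}\|\le Cr_n^{1/2}\,r_{n+1}^{59}.
\end{equation}

\noindent\textbf{Step 5. Estimate of $\widetilde q$.} Let $t\in I_n$ and $j\ge n$. By \eqref{UP}, Lemma \ref{coin} and the second inequality in \eqref{bil},
\[
\E_t\int_{I_j\cap[t,T]}\|F_1\|^2\,dt'\le Cr_j^2 .
\]
By the third inequality in \eqref{bil},
\[
\int_{I_j}\big(\|yq_x\|_{V'}^2+\|Mu\|_{V'}^2\big)dt'\le C\big(r_j^2r_j^{39}+r_j^{58}\big)\le Cr_j^{41}.
\]
Sum over $j\ge n$ and recall that $T-t\le r_n^{40}$. Apply Lemma \ref{backward}, with zero in place of its coefficient $y$, and use \eqref{Yd}. This gives
\begin{equation}\label{estq}
\|\widetilde q(t)\|^2+\E_t\int_t^T\big(\|\widetilde q\|_V^2+\|Z^q\|^2\big)dt'\le C\big(r_n^{42}+r_n^{41}+r_n^{40}\big)\le Cr_n^{40}.
\end{equation}
By continuity, a.s. we have $\|\widetilde q(t)\|\le Cr_n^{20}$ for all $t\in I_n$.

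\noindent\textbf{Step 6. The fixed point.} Estimates \eqref{estu}, \eqref{estl} and \eqref{estq} show that $\|\T X\|_\X\le\max\{\frac12,Cr_{n_0}^{1/2}\}$. We fix $n_0$ so large that
\begin{equation}\label{small}
\|\T X\|_\X\le\tfrac12\qquad\text{whenever }\|X\|_\X\le2 .
\end{equation}
The objects $U_n,P_n,m,p,Z^p,y,F,N_n$ are affine in $X$. The only other terms in the definition of $\T$ that depend nonlinearly on $X$ are $y^2$, $yp_x$ and $yq_x$. Hence $\T$ is a polynomial map of degree at most two. Let $X\ne X'$ lie in the closed unit ball of $\X$, and put $X_0=(X+X')/2$ and $Y=(X-X')/\|X-X'\|_\X$. Since the odd part of a quadratic polynomial is linear,
\[
\T X-\T X'=\tfrac12\|X-X'\|_\X\,\big[\T(X_0+Y)-\T(X_0-Y)\big].
\]
As $\|X_0\pm Y\|_\X\le2$, \eqref{small} shows that $\T$ is a contraction of the closed unit ball with ratio $\frac12$. Let $X$ be its fixed point.

For this $X$, we have $y(t^*)=\ell^*$ and $y(t_{n+1}-)=\ell_{n+1}=y(t_{n+1})$. So $y=m+u$ is continuous on $[t^*,T)$. The process $p$ vanishes at both ends of each $I_n$, so $z:=p+q$ is continuous as well. On $I_n$, put
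\[
G=\sigma_nU_n-S(t-t_n)\Gamma_n,\qquad Z=Z^p+Z^q .
\]
Adding \eqref{mp} to the differential form of \eqref{utilde} and to \eqref{qtilde}, we obtain the two equations of \eqref{OS} on $[t^*,T)$. Moreover,
\[
|y|_{I_n}+|p|_{I_n}+\sup_{I_n}\|q\|\le Cr_n,\qquad\E\int_{I_n}\big(\|G\|^2+\|Z^p\|^2\big)dt\le Cr_n^2 ,
\]
where we used $\E\int_{I_n}\|\Gamma_n\|^2dt\le\E\|\Xi_n\|^2$. We have $r_n\le2(T-t)^{1/40}$ for $t\in I_n$, and $\sum r_n^2<\infty$. Together with \eqref{estq}, this proves the stated bounds. It also shows that $y$ and $z$, extended by zero at $T$, belong to $\mathcal S([t^*,T])$ and solve \eqref{OS} up to time $T$.

Finally, $\ell^*$ enters $\T$ only through the component $\widetilde\ell_{n_0}$. The fixed points for two data $\ell^*_1,\ell^*_2$ therefore satisfy
\[
\|X_1-X_2\|_\X\le2r_{n_0}^{-59}\|\ell^*_1-\ell^*_2\|_{L^\infty(\Omega;H)} .
\]
Since $z(t^*)=q(t^*)$ and $q$ is continuous, $\mathcal Z$ is Lipschitz.
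\end{proof}

\section{Proof of the Main Result}\label{s5}

From now on, $t^*$ and $\varepsilon^*$ are those of Proposition \ref{end}. We first show that one large wave brings any initial state close to zero, almost surely.

\begin{prop}\label{start}
For every $y_0$ with $\|y_0\|\le R$, there is $G^0\in L^2_\F(0,t^*;H)$ such that the solution of
\[
dy^0+(Ly^0+y^0y^0_x)\,dt=ay^0\,dt+G^0\,dW,\qquad y^0(0)=y_0,
\]
satisfies $\|y^0(t^*)\|\le\varepsilon^*/2$ and $|y^0|_{[0,t^*]}\le C$ a.s. Moreover, $\E\int_0^{t^*}\|G^0\|^2dt\le C$.
\end{prop}

\begin{proof}
Let $\nu\in\frac\pi2+2\pi\mathbb N$ be large and $\lambda=\eta\nu^4$. Until $\nu$ is fixed in Step 3, constants do not depend on it.

\noindent\textbf{Step 1. The wave.} Put $\Phi(x)=4\int_0^x(S(1/\lambda)y_0)(x')\,dx'$. Choose a constant $c$, independent of $\nu$ and $y_0$, with $|\Phi|\le c-1$, and let $A=\sqrt{c+\Phi}$. The chain rule, the Gagliardo--Nirenberg inequalities and \eqref{S1} give
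\[
\|A\|_{H^j}\le C(1+\|\Phi\|_{H^j})\le C\nu^{j-1}\qquad(1\le j\le4).
\]
Thus $[A]_\nu\le C$. Take $\mu,\sigma$ from Lemma \ref{coin} on $[0,t^*]$, with $\vartheta=\lambda^{-2}$ and $\varepsilon=1$. Set
\[
m=\lambda^{1/2}\mu\,U_A^\nu,\qquad G^0=\lambda^{1/2}\sigma\,U^\nu_A,\qquad u=y^0-m .
\]
Then $\|m(s)\|\le C\lambda^{1/2}(1+\lambda s)^{-4}\le Cs^{-1/2}$, and pathwise
\begin{equation}\label{ueq}
u'+Lu=a(m+u)-\tfrac12\big((m+u)^2\big)_x,\qquad u(0)=y_0 .
\end{equation}
For $0<t\le T_1:=\min\{1,T/2\}$, let
\[
u_1(t)=S(t)y_0-\frac12\int_0^tS(t-s)(m^2)_x\,ds .
\]
By \eqref{S2} and \eqref{conv}, $\|u_1(t)\|\le C_0t^{-3/8}$ for some constant $C_0>0$. Next, $\frac14(A^2)_x=S(1/\lambda)y_0$, and $\mu^2=1$ after time $\lambda^{-2}$. If $t\nu^3\ge1$ and $t\ge2\lambda^{-2}$, Theorem \ref{kick} and \eqref{S2} therefore give
\[
\|u_1(t)\|\le C\Big(\frac1{\lambda t}+\frac1{t^{1/4}\nu}+\frac1{t\nu^3}+\frac1{\lambda t^{3/8}}\Big).
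\]
Both bounds are deterministic and uniform in $y_0$. By dominated convergence, there are numbers $\gamma_\nu\to0$, independent of $y_0$, such that $\|u_1\|_{L^2(0,T_1;H)}\le\gamma_\nu$ a.s.

\noindent\textbf{Step 2. The remainder.} By \eqref{ueq} and \eqref{S2}, for $t\le T_1$,
\begin{equation}\label{volterra}
\|u(t)\|\le\|u_1(t)\|+C\int_0^t(t-s)^{-3/8}\big(\|m\|+\|u\|\big)\big(1+\|u\|\big)ds .
\end{equation}
The function $\Theta(t)=\max_{s\le t}s^{3/8}\|u(s)\|$ is continuous and vanishes at $0$. Since $\int_0^t(t-s)^{-3/8}s^{-7/8}ds=Ct^{-1/4}$, \eqref{volterra} implies
\[
\Theta(t)\le C_0+Ct^{1/8}(1+\Theta(t))^2 .
\]
By continuity, $\Theta(\bar t)\le2C_0$ for every sufficiently small deterministic $\bar t\in(0,T_1]$, uniformly in $\nu$. Hence $1+\|u(s)\|\le Cs^{-3/8}$ on $(0,\bar t\,]$. Insert this in \eqref{volterra}, and apply Young's convolution inequality and the Cauchy--Schwarz inequality:
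\[
\|u\|_{L^2(0,\bar t;H)}\le\gamma_\nu+C\,\bar t^{\,1/8}\int_0^{\bar t}s^{-3/8}\big(\|m\|+\|u\|\big)ds\le\gamma_\nu+C\lambda^{-1/8}+C\,\bar t^{\,1/4}\|u\|_{L^2(0,\bar t;H)} .
\]
Here $C$ is independent of $\bar t$. We fix $\bar t$ so small that the last term can be absorbed.

\noindent\textbf{Step 3. Conclusion.} For large $\nu$, the control $G^0$ vanishes on $[\bar t/2,t^*]$. The pathwise energy inequality then gives $\|y^0(t^*)\|\le C\|y^0(s)\|$ for all $s\in[\bar t/2,\bar t\,]$. Therefore
\[
\|y^0(t^*)\|\le C\|m+u\|_{L^2(\bar t/2,\bar t;H)}\le C\big(\lambda^{-7/2}+\gamma_\nu+\lambda^{-1/8}\big).
\]
Fix $\nu$ so that the right-hand side is at most $\varepsilon^*/2$. With this choice, $|m|_{[0,t^*]}\le C$ and $\E\int_0^{t^*}\|G^0\|^2dt\le C$. Testing \eqref{ueq} with $u$, and using \eqref{bil} and $\langle uu_x,u\rangle=0$, we get
\[
\frac d{dt}\|u\|^2+\frac\eta2\|u\|_V^2\le C(1+\|u\|^2).
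\]
Hence $|y^0|_{[0,t^*]}\le C$.
\end{proof}

It remains to join the two time intervals, taking into account the response of the other players on $[0,t^*]$.

\begin{prop}\label{glue}
There is $\kappa_0\in(0,1]$, depending only on $T,R,k,\eta,\|a\|_\infty,\|b\|_\infty$, with the following property. If $|K|\le\kappa_0$ and \eqref{data} holds, then \eqref{OS} has a solution on $[0,T]$ with $y(0)=y_0$ and
\[
\|y(t)\|+\|z(t)\|\le C(T-t)^{1/40}\quad\text{for all }t,\ \text{a.s.},\qquad\E\int_0^T\big(\|G\|^2+\|Z\|^2\big)dt\le C .
\]
\end{prop}

\begin{proof}
Assume $|K|\le1$, and let $\|\cdot\|_*$ be the norm of $L^\infty_\F(0,t^*;H)$. For $\|h\|_*\le1$, let $y^h$ be the solution of
\[
dy^h+(Ly^h+y^hy^h_x)\,dt=(ay^h+h)\,dt+G^0\,dW,\qquad y^h(0)=y_0 .
\]
Use the pathwise estimate of Lemma \ref{forward}, first with $y^0$ and then with $y^{h'}$ as the bounded solution. It gives, a.s.,
\begin{equation}\label{yh}
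|y^h|_{[0,t^*]}\le C,\qquad|y^h-y^{h'}|_{[0,t^*]}\le C\|h-h'\|_* .
\end{equation}
Hence there is a constant $\varepsilon_1\in(0,1]$ such that $\|y^h(t^*)\|\le\varepsilon^*$ whenever $\|h\|_*\le\varepsilon_1$. For such $h$, let $(z^h,Z^h)$ be the solution on $[0,t^*]$ of
\[
-dz^h+L^*z^h\,dt=\big(az^h+y^hz^h_x+bZ^h+My^h-Y_d\big)dt-Z^h\,dW,\qquad z^h(t^*)=\mathcal Z\big(y^h(t^*)\big).
\]
Lemma \ref{backward}, \eqref{Yd}, \eqref{yh} and Proposition \ref{end} give $\|z^h\|_*\le C_2$ and $\E\int_0^{t^*}\|Z^h\|^2dt\le C$, for a constant $C_2$.

The difference $z^h-z^{h'}$ solves the equation of Lemma \ref{backward} with coefficient $y^h$, with $F_1=0$, and with
\[
F_2=(y^h-y^{h'})z^{h'}_x+M(y^h-y^{h'}),\qquad\|F_2\|_{V'}\le(2C_2+3)\|y^h-y^{h'}\|_V .
\]
By \eqref{yh} and the Lipschitz property of $\mathcal Z$, we get $\|z^h-z^{h'}\|_*\le C_3\|h-h'\|_*$. The constants $\varepsilon_1,C_2,C_3$ do not depend on $K$. Put
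\[
\kappa_0=\min\{1,\ \varepsilon_1/C_2,\ 1/(2C_3)\}.
\]
If $|K|\le\kappa_0$, the map $h\mapsto Kz^h$ is a contraction of the ball $\{\|h\|_*\le\varepsilon_1\}$. At its fixed point, $(y^h,G^0,z^h,Z^h)$ satisfies both equations of \eqref{OS} on $[0,t^*]$. Continue it by the solution of Proposition \ref{end} with $\ell^*=y^h(t^*)$. Both $y$ and $z$ are continuous at $t^*$, and the stated bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} and Proposition \ref{nodist}]
Let $R_1$ be the bound for $\|y(t)\|+\|z(t)\|$ on $[0,T]$ given by Proposition \ref{glue}. It does not depend on $K$. Let $\beta_1$ be the corresponding constant of Proposition \ref{verif}, and put $\beta_0=\max\{\kappa_0^{-1},\beta_1\}$.

If $\beta,\delta_1,\delta_2\ge\beta_0$, then $K=\delta_1^{-1}-\beta^{-1}\chi_{\mathcal D}$ satisfies $|K|\le\kappa_0$. Take the solution of Proposition \ref{glue}, and set $\widehat g=G-by-Z/\delta_2$. By Proposition \ref{verif}, this leader has a unique saddle point, whose state is $y$. The bounds of Proposition \ref{glue} give $y(T)=0$ and \eqref{bounds}. This proves Theorem \ref{main}.

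For Proposition \ref{nodist}, take $K=-\beta^{-1}\chi_{\mathcal D}$ and $\widehat g=G-by$. The computation leading to \eqref{exact}, with $\psi^\star=\widetilde\psi=0$, shows that $v^\star=-\beta^{-1}z\chi_{\mathcal D}$ is the unique minimizer.
\end{proof}

We end by proving the two negative statements made in the introduction.

\begin{rmk}\label{linear}
Theorem \ref{main} fails without the term $yy_x$. Let $a=b=0$, $y_d^i=0$ and $y_0\ne0$. For the linear equation and any leader $g$, the first-order conditions at a saddle point give $\psi_1^\star+v^\star\chi_{\mathcal D}=Kz$, where $z$ is the adjoint state and $K=\delta_1^{-1}-\beta^{-1}\chi_{\mathcal D}$; see \cite[Section 2]{EOR}. The means $\bar y=\E y$ and $\bar z=\E z$ then solve
\[
\bar y'+L\bar y=K\bar z,\qquad-\bar z'+L^*\bar z=M\bar y,\qquad\bar y(0)=y_0,\qquad\bar z(T)=0 .
\]
When $\|K\|_{L^\infty}$ is small, \eqref{energy} gives $\|\bar y(T)-S(T)y_0\|\le C\|K\|_{L^\infty}\|y_0\|$. By analyticity, $S(T)y_0\neq0$. Hence, for all large $\beta,\delta_1,\delta_2$, no leader $g$ achieves $y(T)=0$.
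\end{rmk}

\begin{rmk}\label{nonquadratic}
For the nonlinear equation, the cost cannot in general be bounded by $C\|y_0\|^2$. Let $a=b=0$ and let the sets $\mathcal O_d^i$ be empty, so that the saddle point is zero. If $y(T)=0$, taking expectations in Duhamel's formula gives
\[
S(T)y_0=\frac12\,\E\int_0^TS(T-s)(y^2)_x\,ds .
\]
By \eqref{S2} and the energy estimate,
\[
\|S(T)y_0\|\le C\Big(\|y_0\|^2+\E\iint_Q|g|^2\,dx\,dt\Big).
\]
Thus, for fixed $y_0\ne0$ and small $\varepsilon>0$, bringing $\varepsilon y_0$ to rest costs at least a positive multiple of $\varepsilon$.
\end{rmk}

\end{document}
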